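# On the cost of exact feasibility in spatial branch-and-bound algorithms with restriction of the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kirst and Füllner showed that restriction of the right-hand side makes spatial branch-and-bound algorithms terminate with an exactly feasible $\varepsilon$-optimal point, provided that the lower bounds are monotone and convergent and every global minimal point is a limit of Slater points. We show that their method can need exponentially many iterations, even on a linear program. We then propose a parameter-free variant with an explicit iteration bound, for which one such minimal point suffices. Consider monotone relaxations of order $p$ whose error in the objective is also bounded from below, such as $\alpha$BB relaxations with fixed positive parameters. In fixed dimension $n$, the variant then needs at most $O(\kappa^{n/p})$ times as many iterations as the smallest bisection tree has leaves when the optimal value is known in advance. Here $\kappa$ is a condition number of the optimal value. No method that uses only point evaluations and relaxations has a smaller worst-case factor. As $\varepsilon\to0$, the factor remains bounded if the Mangasarian-Fromovitz constraint qualification holds at all global minimal points. Without any constraint qualification it remains bounded for almost every feasible right-hand side.

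**Keywords** global optimization · branch-and-bound · upper bounding procedure · restriction of the right-hand side · iteration complexity

**Mathematics Subject Classification** 90C26 · 90C60

## 1 Introduction

This article is concerned with the number of iterations that a spatial branch-and-bound algorithm needs if its output must satisfy the constraints exactly. We study problems

$$P(B):\quad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i\in I,\quad x\in B,$$

where $I$ is finite and non-empty, all functions are continuous, and the box $B$ has been scaled to $[0,1]^n$. We put $g:=\max_{i\in I}g_i$ and $M(X):=\{x\in X\mid g(x)\le0\}$, and we denote the minimal value by $v^*$. Given $\varepsilon>0$, the task is to find a point $x^*\in M(B)$ and a lower bound $\widehat v\le v^*$ with $f(x^*)-\widehat v\le\varepsilon$.

Standard bounding procedures make the lower bounds converge, but they need not produce good feasible points. Convergent upper bounding procedures under constraint qualifications are given in [5, 6, 11]. Kirst and Füllner [10] obtain a much simpler one from restriction of the right-hand side, a technique of Mitsos [12]. In every second iteration they select only among boxes that may contain a point with $g\le-\delta$, and they reduce $\delta$ along the way. They assume monotone convergent lower bounds, and Slater points near every global minimal point. Their main result states that the upper bounds then converge to $v^*$, so that the method terminates [10, Theorem 4, Corollary 7]. Schwarze et al. [14] use an improvement function and succeed under a weak regularity condition. To our knowledge, none of these methods comes with a bound on the number of iterations.

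Such bounds are known in other settings. Studies of the cluster problem [4, 9, 17] count boxes near a minimal point, but take the optimal value as known. For Lipschitz functions on a known domain, Hansen et al. [8] (for $n=1$) and Bachoc et al. [2] compare algorithms with the best possible one on each instance. Vinod et al. [16] give worst-case bounds for smooth constrained problems. They accept a constraint violation, unless the constraint is strongly convex and a feasible starting point is given.

We replace the termination theorem of [10] by a quantitative one. Let $N(\varepsilon)$ be the number of bisections that are unavoidable even if an optimal point is supplied at the start. We propose a method with the following properties.

- It terminates with the bounding procedures of [10] if at least one global minimal point is a limit of Slater points, and its number of iterations is bounded explicitly (Theorem 5).
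- For monotone relaxations of order $p$ with a two-sided error estimate for the objective, it needs $O(\kappa^{n/p}(N(\varepsilon)+1))$ iterations (Theorem 9). The condition number $\kappa$ remains bounded for almost every feasible right-hand side (Proposition 11). The factor $\kappa^{n/p}$ is optimal in an oracle model (Theorem 12).
- For analytic or semialgebraic data satisfying the above Slater condition, and $\alpha$BB relaxations with fixed parameters that are positive for the constraints, $\kappa$ can be avoided. The comparison is then with smallest trees, at tolerance $\varepsilon/4$, of $P(B)$ and of one slightly restricted problem (Theorem 10).
- On a fixed linear program with $n\ge3$ variables it needs $O(\varepsilon^{2-n})$ iterations. With the same bounds and with midpoints as trial points, the method of [10] needs $\exp(\Omega(\varepsilon^{2-n}/\log(1/\varepsilon)))$ iterations along a sequence $\varepsilon\to0$ (Proposition 13).

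The method borrows the interchange of objective and constraints from Tuy's incumbent transcending scheme [15], and it uses the familiar device of restarts at doubling intervals. We do not regard termination under a weak Slater condition as new in itself, compare [14, 15]. Our contribution is the iteration bounds and their sharpness.

Section 2 collects definitions and Sect. 3 states the algorithm. The iteration bounds are proved in Sect. 4, and their assumptions are discussed in Sect. 5. Section 6 contains the lower bounds and Sect. 7 some final remarks. Throughout, $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, and $\underline x,\overline x$ are the lower and upper corner of a box $X$.

## 2 Preliminaries and assumptions

### 2.1 Lower bounding procedures and relaxations

Let $\mathcal T$ be the infinite binary tree with root $B$ in which every box is halved along its first longest edge. The length of that edge is denoted by $w(X)$. Every edge of $X\in\mathcal T$ has length $w(X)$ or $w(X)/2$, and $X$ lies in a dyadic cube of side $w(X)$. A dyadic cube of side $w$ contains fewer than $2^n$ boxes with $w(X)=w$. Summing a geometric series, we obtain

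$$\big|\{X\in\mathcal T\mid X\subseteq Y,\ w(X)\ge\sigma w(Y)\}\big|\le2^{n+1}\sigma^{-n}\qquad(Y\in\mathcal T,\ 0<\sigma\le1).\tag{1}$$

**Definition 1** A *relaxation* assigns to each $X\in\mathcal T$ lower semicontinuous functions $\widehat f_X:X\to\mathbb R\cup\{+\infty\}$ and $\widehat g_X:X\to\mathbb R$ with $\widehat f_X\le f$ on $M(X)$ and $\widehat g_X\le g$ on $X$. Its *errors* are $e^f_X:=f-\widehat f_X$ and $e^g_X:=g-\widehat g_X$. It has *order* $p>0$ if both errors are at most $Cw(X)^p$ for some constant $C$.

For a right-hand side $b\le0$, a relaxation yields the lower bounds

$$\ell(X,b):=\min\{\widehat f_X(x)\mid x\in X,\ \widehat g_X(x)\le b\},\qquad \ell(X):=\ell(X,0).\tag{2}$$

**Assumption 1** For each $\eta>0$, only finitely many $X\in\mathcal T$ contain a point at which one of the errors exceeds $\eta$.

This covers the setting of [10, Assumption 1], which uses bounds $\ell_M(X)\le\inf_{M(X)}f$ and $\ell_{g_i}(X)\le\min_Xg_i$. These are *monotone*, that is, they do not decrease on sub-boxes. They are also *convergent*: along nested boxes shrinking to a point $z$, the bound $\ell_{g_i}$ tends to $g_i(z)$, and $\ell_M$ tends to $f(z)$ if $z$ is feasible and to $+\infty$ otherwise.

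**Lemma 1** *For monotone convergent bounds, the constant functions $\widehat f_X\equiv\ell_M(X)$ and $\widehat g_X\equiv\max_i\ell_{g_i}(X)$ satisfy Assumption 1.*

*Proof* Suppose that infinitely many boxes have an error above $\eta$. Then there is a branch $Y_0\supset Y_1\supset\cdots$ of $\mathcal T$ such that each $Y_j$ contains infinitely many of them. By monotonicity, each $Y_j$ has an error above $\eta$ as well. The branch shrinks to a point $z$, with $\lim_j\widehat g_{Y_j}=g(z)$ and $\lim_j\widehat f_{Y_j}\ge f(z)$. This contradicts the continuity of $f$ and $g$. □

For the sharper results we compare the errors with a *gauge* $q_X$. This is either the uniform gauge $q_X(x)=w(X)^p$ with $p\ge1$, or the $\alpha$BB gauge

$$q_X(x)=\sum_{j=1}^n(x_j-\underline x_j)(\overline x_j-x_j),$$

for which we put $p=2$. In both cases $q_X\le n\,w(X)^p$, and $q_X\le q_Y$ on $X$ if $X\subseteq Y$.

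**Definition 2** Let $0<c\le C$, and let both errors be at most $Cq_X$ on every $X\in\mathcal T$. The relaxation is

- of *type F* if $e^f_X\ge cq_X$ for all $X$, and $\widehat g_X\ge\widehat g_Y$ on $X$ whenever $X\subseteq Y$,
- of *type G* if $e^g_X\ge cq_X$ for all $X$, and $\widehat f_X\ge\widehat f_Y$ on $X$ whenever $X\subseteq Y$.

Both types satisfy Assumption 1. The main example is the $\alpha$BB relaxation [1] with fixed non-negative parameters,

$$\widehat f_X=f-\alpha_0q_X,\qquad\widehat g_X=\max_{i\in I}\,(g_i-\alpha_iq_X).\tag{3}$$

It is of type F if $\alpha_0>0$, and of type G if $\alpha_i>0$ for all $i\in I$. Midpoint Lipschitz bounds with an overestimated constant are of both types with $p=1$, once each bound is replaced by its maximum over the box and its ancestors.

### 2.2 The smallest branch-and-bound tree

We define the optimal value function

$$v(b):=\min\{f(x)\mid x\in B,\ g(x)\le b\},\qquad b\in\mathbb R.$$

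It is non-increasing with $v(0)=v^*$, and it is continuous from the right because $B$ is compact.

**Definition 3** For $b\le0$, let $N_b(\varepsilon)$ be the number of boxes $X\in\mathcal T$ such that $X$ and all its ancestors have a bound $\ell(\cdot,b)<v(b)-\varepsilon$. We put $N(\varepsilon):=N_0(\varepsilon)$.

If $N_b(\varepsilon)$ is finite, these boxes are the inner nodes of a binary tree with $N_b(\varepsilon)+1$ leaves, which we call the *smallest tree*. Each leaf $Y$ satisfies $\ell(Y,b)\ge v(b)-\varepsilon$. Every box of $\mathcal T$ is an inner node or lies in a leaf.

A branch-and-bound method that works with $\mathcal T$ and $\ell$ must divide all $N(\varepsilon)$ inner nodes, since otherwise its lower bound stays below $v^*-\varepsilon$. This holds for every selection rule, and even if an optimal point is known from the start.

### 2.3 Restriction of the right-hand side

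Restricting the constraints to $g\le-\delta$ raises the optimal value to $v(-\delta)$. We require this effect to vanish in the limit.

**Assumption 2** We have $M(B)\ne\emptyset$ and $\lim_{\delta\downarrow0}v(-\delta)=v^*$.

By compactness, this means that *some* global minimal point is a limit of points $x\in B$ with $g(x)<0$. Assumption 2 in [10] demands this of *every* global minimal point. For $M(B)\neq\emptyset$ we measure the sensitivity of the optimal value by the *condition number*

$$\kappa(\varepsilon):=\inf\{\varepsilon/\delta\mid0<\delta\le\varepsilon,\ v(-\delta)-v(\delta)\le\varepsilon/8\}.$$

It is finite for all $\varepsilon>0$ exactly if Assumption 2 holds.

## 3 Incorporation of box-wise restriction into spatial branch-and-bound methods

The method of [10] fixes a restriction $\delta$ and looks for the box with the best objective bound. We fix a target value $t$ and look for the box that tolerates the largest restriction,

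$$\delta_t(X):=\max\{-\widehat g_X(x)\mid x\in X,\ \widehat f_X(x)\le t\}.\tag{4}$$

Hence no sequence of restrictions has to be chosen. The target is taken from the current lower bound, and the search runs on its own list $\mathcal R$.

**Algorithm 1** Branch-and-bound with box-wise restriction

**Input:** Tolerance $\varepsilon>0$.

**Initialization:** Set $\widehat v_0=\ell(B)$, $u_0=+\infty$ and $k=1$. Set $\mathcal L=\{B\}$ if $\ell(B)<\infty$, and $\mathcal L=\emptyset$ otherwise.

**While** $\mathcal L\ne\emptyset$ and $u_{k-1}-\widehat v_{k-1}>\varepsilon$:

1. *Restart.* If $k\in\{1,2,4,8,\dots\}$, set $t=\widehat v_{k-1}+\varepsilon/2$ and $\mathcal R=\{B\}$.
2. *Normal selection.* Choose $X_k\in\mathcal L$ with smallest $\ell(X_k)$ and replace it in $\mathcal L$ by its two children.
3. *Restricted selection.* Choose $Z_k\in\mathcal R$ with largest $\delta_t(Z_k)$ and replace it in $\mathcal R$ by its two children. If $\delta_t(Z_k)>-\infty$, let $x_k$ solve (4) for $Z_k$.
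4. *Upper bound.* If $x_k$ is defined, $g(x_k)\le0$ and $f(x_k)<u_{k-1}$, set $u_k=f(x_k)$ and $x^*=x_k$. Otherwise set $u_k=u_{k-1}$.
5. *Fathoming.* Remove from $\mathcal L$ all $X$ with $\ell(X)=+\infty$ or $\ell(X)>u_k$.
6. *Lower bound.* Set $\widehat v_k=\max\{\widehat v_{k-1},\min_{X\in\mathcal L}\ell(X)\}$ and increment $k$.

**Output:** The point $x^*$ if $\mathcal L\ne\emptyset$, and otherwise the statement that $M(B)=\emptyset$.

We denote the number of iterations by $k(\varepsilon)$. An iteration requires at most five problems of the form (2) or (4) and one evaluation of $f$ and $g$. These problems are convex if the relaxation is convex.

For the constant relaxations of Lemma 1, Step 3 chooses, among the boxes with $\ell_M\le t$, one with smallest $\max_i\ell_{g_i}$. Every point of that box solves (4), so $x_k$ may be the midpoint. Feasible points from local solvers may additionally be used in Step 4 without affecting the proofs.

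## 4 Proof of termination and iteration bounds

We assume $M(B)\ne\emptyset$ in this section, except in Remark 1.

### 4.1 Termination and convergence of upper bounds

For $\delta>0$, let $\mathcal U(\varepsilon,\delta)$ be the set of boxes $X\in\mathcal T$ that contain a point $x$ with

$$\widehat f_X(x)\le v^*+\frac\varepsilon2,\qquad\widehat g_X(x)\le0,\qquad\Big(e_X^f(x)>\frac\varepsilon8\ \text{ or }\ e^g_X(x)>\delta\Big).\tag{5}$$

These boxes look promising at a point where the relaxation is still inaccurate. Under Assumption 1 the set is finite. The next three lemmas show that it controls both kinds of selection.

**Lemma 2** *Throughout Algorithm 1 we have $\mathcal L\neq\emptyset$ and $\widehat v_k\le v^*\le u_k$. If $\eta>0$ and $k\ge N(\eta)$, then $\widehat v_k\ge v^*-\eta$.*

*Proof* A box containing a global minimal point has $\ell\le v^*\le u_k$ and is never fathomed. This gives the first assertion.

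Suppose that $\widehat v_k<v^*-\eta$. The lower bounds are non-decreasing. Hence $X_1,\dots,X_k$ and a best box in $\mathcal L$ after iteration $k$ all satisfy $\ell<v^*-\eta$. These $k+1$ boxes are distinct, and all their ancestors are among them. Thus $N(\eta)\ge k+1$. □

**Lemma 3** *If $v(\delta)\ge v^*-\varepsilon/8$, then $N(\varepsilon/4)\le|\mathcal U(\varepsilon,\delta)|$.*

*Proof* Let $\ell(X)<v^*-\varepsilon/4$, and let $x$ attain this bound. If $g(x)>\delta$, then $e^g_X(x)>\delta$. Otherwise $f(x)\ge v(\delta)\ge v^*-\varepsilon/8$, so that $e^f_X(x)>\varepsilon/8$. In both cases (5) holds. □

Since $v$ is continuous from the right, Lemma 3 shows that $N(\eta)$ is finite for all $\eta>0$ under Assumption 1.

**Lemma 4** *Suppose that the target in iteration $k$ satisfies $v(-\delta)\le t\le v^*+\varepsilon/2$. Then $Z_k\in\mathcal U(\varepsilon,\delta)$, or $x_k$ is feasible with $f(x_k)\le t+\varepsilon/8$.*

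*Proof* There is a point $z\in B$ with $g(z)\le-\delta$ and $f(z)\le t$. The boxes in $\mathcal R$ cover $B$, and a box containing $z$ has $\delta_t\ge\delta$. By the selection rule,

$$\widehat f_{Z_k}(x_k)\le t\qquad\text{and}\qquad\widehat g_{Z_k}(x_k)\le-\delta.$$

If $Z_k\notin\mathcal U(\varepsilon,\delta)$, the two errors at $x_k$ are at most $\varepsilon/8$ and $\delta$, respectively. The assertion follows. □

**Theorem 5** *Let Assumption 1 hold, and let $\delta>0$ satisfy $v(-\delta)\le v^*+\varepsilon/4$. Under Assumption 2 such a $\delta$ exists. Then Algorithm 1 terminates with an $\varepsilon$-optimal feasible point, and*

$$k(\varepsilon)\le4\max\{N(\varepsilon/4),\,|\mathcal U(\varepsilon,\delta)|\}+1.$$

*If $v(-\delta)-v(\delta)\le\varepsilon/8$, then $k(\varepsilon)\le4\,|\mathcal U(\varepsilon,\delta)|+1$.*

*Proof* Let $m$ be the above maximum, which is finite. Let $k_0$ be the smallest number in $\{1,2,4,\dots\}$ with $k_0>m$. Then $2k_0-1\le4m+1$.

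Suppose that iteration $k_0$ is reached. By Lemma 2, the target chosen there lies in $[v^*+\varepsilon/4,\,v^*+\varepsilon/2]$, so Lemma 4 applies. This target is kept in iterations $k_0,\dots,2k_0-1$. If they are all carried out, they select $k_0>|\mathcal U(\varepsilon,\delta)|$ distinct boxes from $\mathcal R$. One of them therefore yields

$$u_k\le t+\varepsilon/8<\widehat v_{k_0-1}+\varepsilon\le\widehat v_k+\varepsilon.$$

Thus the algorithm stops after iteration $2k_0-1$ at the latest. By Lemma 2 its output is $\varepsilon$-optimal. The last assertion follows from Lemma 3. □

The algorithm does not know $\delta$, so the bound holds for all admissible $\delta$ at once. We now recover the conclusion of [10, Theorem 4] and add a rate.

**Corollary 6** *Let Assumptions 1 and 2 hold. Run Algorithm 1 for $\varepsilon=1,\frac12,\frac14,\dots$ and keep the best bounds.*

*(a) The upper and lower bounds converge to $v^*$.*

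*(b) If the relaxation has order $p$ and $\kappa$ is bounded on $(0,1]$, then their difference after $k$ iterations in total is $O(k^{-p/n})$.*

*(c) Suppose in addition that $\max\{f(x)-v^*,g(x)\}\ge c_0\operatorname{dist}(x,S)^p$ on $B$, for some $c_0>0$ and a finite set $S$. Then a single run needs $k(\varepsilon)=O(\log(1/\varepsilon))$ iterations.*

*Proof* Part (a) follows from Theorem 5. In (b), the second bound of that theorem applies with $\delta$ a fixed multiple of $\varepsilon$. Every $X\in\mathcal U(\varepsilon,\delta)$ then has $w(X)^p=\Omega(\varepsilon)$. By (1) we get $k(\varepsilon)=O(\varepsilon^{-n/p})$, and summation over the runs proves (b).

In (c), the point in (5) satisfies

$$\max\{f(x)-v^*,g(x)\}\le\varepsilon/2+Cw(X)^p=O(w(X)^p).$$

It therefore lies within distance $O(w(X))$ of $S$. This leaves $O(1)$ boxes for each of $O(\log(1/\varepsilon))$ widths. □

**Remark 1** If $M(B)=\emptyset$, each $X_k$ contains a point with $e^g_{X_k}\ge\min_Bg>0$. Under Assumption 1, the list $\mathcal L$ thus becomes empty after finitely many iterations.

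### 4.2 Comparison with the smallest tree

We now charge the boxes of $\mathcal U(\varepsilon,\delta)$ to the leaves of a smallest tree. The $\alpha$BB gauge needs some care, because it vanishes at the vertices of a box. Put $A_n:=4(8n+32)^n$.

**Lemma 7** *Let $Y\in\mathcal T$ and $0<\rho\le1$. At most $A_n\rho^{-n/p}$ boxes $X\in\mathcal T$ with $X\subseteq Y$ contain a point $x$ with $q_X(x)>0$ and $q_X(x)\ge\rho\,q_Y(x)$.*

*Proof* Write $W=w(Y)$ and $w(X)=rW$, where $r\in\{1,\frac12,\frac14,\dots\}$. For the uniform gauge we have $r\ge\rho^{1/p}$, and (1) gives the assertion.

For the $\alpha$BB gauge, let $s$ be the distance of $x$ from the nearest vertex of $Y$ in the $1$-norm. Estimating the sums term by term gives

$$q_Y(x)\ge\frac{sW}4,\qquad q_X(x)\le srW,\qquad q_X(x)\le\frac{nr^2W^2}4.$$

Since $q_X(x)>0$, we have $s>0$. The inequality $q_X(x)\ge\rho q_Y(x)$ now implies

$$r\ge\rho/4\qquad\text{and}\qquad s\le nr^2W/\rho.$$

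Fix $r\ge\rho/4$ and one of the $2^n$ vertices of $Y$. In each coordinate, at most $2nr/\rho+2\le(2n+8)r/\rho$ dyadic intervals of length $rW$ come within distance $nr^2W/\rho$ of this vertex. Each dyadic cube accounts for fewer than $2^n$ boxes. Hence there are at most $((8n+32)r/\rho)^n$ boxes for this $r$.

Summation over $r\le\sqrt\rho$ gives at most $2(8n+32)^n\rho^{-n/2}$ boxes. By (1), at most $2^{n+1}\rho^{-n/2}$ boxes have $r>\sqrt\rho$. □

**Proposition 8** *(a) For a relaxation of type F and $0<\delta\le\varepsilon$,*

$$|\mathcal U(\varepsilon,\delta)|\le2A_n\Big(\frac{13C\varepsilon}{c\,\delta}\Big)^{n/p}\big(N(\varepsilon)+1\big).$$

*(b) Let the relaxation be of type G, and let $\Delta\ge\delta>0$ satisfy $v(-\Delta)\ge v^*+\varepsilon$. Put $\delta':=\delta$ if $\widehat f_X=f$ for all $X$, and $\delta':=\min\{\delta,\varepsilon/8\}$ otherwise. Then*

$$|\mathcal U(\varepsilon,\delta)|\le2A_n\Big(\frac{2C\Delta}{c\,\delta'}\Big)^{n/p}\big(N_{-\Delta}(\varepsilon/4)+1\big).$$

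*Proof* (a) Let $X\in\mathcal U(\varepsilon,\delta)$ lie in a leaf $Y$ of the smallest tree for tolerance $\varepsilon$, and let $x$ satisfy (5). Then $Cq_X(x)>\delta/8$. Moreover, $\widehat g_Y(x)\le\widehat g_X(x)\le0$, and hence $\widehat f_Y(x)\ge\ell(Y)\ge v^*-\varepsilon$. Together with $f(x)\le v^*+\varepsilon/2+Cq_X(x)$ this yields

$$c\,q_Y(x)\le f(x)-\widehat f_Y(x)\le Cq_X(x)+\frac{3\varepsilon}2\le\frac{13\varepsilon}\delta\,Cq_X(x).$$

We apply Lemma 7 with $\rho=c\delta/(13C\varepsilon)$ to each of the $N(\varepsilon)+1$ leaves and add the $N(\varepsilon)$ inner nodes.

(b) We may assume that $N_{-\Delta}(\varepsilon/4)$ is finite. Let $X\in\mathcal U(\varepsilon,\delta)$ lie in a leaf $Y$ of the corresponding smallest tree, and let $x$ satisfy (5). Then $Cq_X(x)>\delta'$ and

$$\widehat f_Y(x)\le\widehat f_X(x)\le v^*+\frac\varepsilon2<v(-\Delta)-\frac\varepsilon4\le\ell(Y,-\Delta).$$

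This forces $\widehat g_Y(x)>-\Delta$. Since $g(x)\le Cq_X(x)$, we obtain

$$c\,q_Y(x)\le g(x)-\widehat g_Y(x)\le Cq_X(x)+\Delta\le\frac{2\Delta}{\delta'}\,Cq_X(x).$$

Lemma 7 concludes the proof as in (a). □

This leads to our main result.

**Theorem 9** *Let the relaxation be of type F, and let $\kappa(\varepsilon)<\infty$. Then Algorithm 1 returns an $\varepsilon$-optimal feasible point after*

$$k(\varepsilon)\le9A_n\Big(\frac{13C}c\Big)^{n/p}\kappa(\varepsilon)^{n/p}\,\big(N(\varepsilon)+1\big)$$

*iterations.*

*Proof* For every $\delta$ admitted in the definition of $\kappa(\varepsilon)$, combine the second bound of Theorem 5 with Proposition 8(a). Then take the infimum over $\varepsilon/\delta$. □

Theorem 9 does not apply if the objective is left unrelaxed, as is usual for linear $f$. Its factor may also be unbounded. For instance, minimizing $x_1$ on $[-1,1]^2$ subject to $x_2^2-x_1^3\le0$ gives $v(b)=-\sqrt[3]{b}$ near zero, so that $\kappa(\varepsilon)$ has order $\varepsilon^{-2}$. The next result covers both situations. It shows that solving $P(B)$ is no harder than verifying the optimal values of $P(B)$ and of one nearby problem.

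**Theorem 10** *Let $f$ and all $g_i$ be semialgebraic, or real analytic on a neighborhood of $B$, and let Assumption 2 hold. Use the relaxation (3) with $\alpha_0\ge0$ and $\alpha_i>0$, $i\in I$. Then there are a constant $K$, depending on the problem and the parameters, and numbers $b(\varepsilon)\le0$ with $\lim_{\varepsilon\downarrow0}b(\varepsilon)=0$, such that for all sufficiently small $\varepsilon$*

$$k(\varepsilon)\le K\big(N(\varepsilon/4)+N_{b(\varepsilon)}(\varepsilon/4)+1\big).$$

*Proof* The function $\varphi(\delta):=v(-\delta)-v^*$ is finite and non-negative for small $\delta>0$, and it tends to zero. It is definable in the polynomially bounded o-minimal structure of globally subanalytic sets. By the growth dichotomy [3, 4.12], such a function either vanishes for all small $\delta$, or satisfies $\varphi(\delta)=a\delta^r(1+o(1))$ with $a,r>0$. We use the first bound of Theorem 5 and distinguish three cases.

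*Case 1:* $\alpha_0>0$ and $\varphi(\delta)=O(\delta)$. We take for $\delta$ a sufficiently small fixed multiple of $\varepsilon$. Proposition 8(a) and $N(\varepsilon)\le N(\varepsilon/4)$ give the assertion with $b(\varepsilon)=0$.

*Case 2:* $\alpha_0=0$ and $\varphi$ vanishes near zero. We fix $\delta>0$ with $\varphi(\delta)=0$. Every box in $\mathcal U(\varepsilon,\delta)$ has $e^g_X>\delta$ somewhere, so the size of this set is bounded independently of $\varepsilon$. Again we put $b(\varepsilon)=0$.

*Case 3:* $\varphi(\delta)=a\delta^r(1+o(1))$, where $\alpha_0=0$ or $r<1$. We put $\delta=(\varepsilon/(8a))^{1/r}$ and $\Delta=(2\varepsilon/a)^{1/r}$. For small $\varepsilon$ we have $\varphi(\delta)\le\varepsilon/4$ and $\varphi(\Delta)\ge\varepsilon$, and $\delta'=\delta$ in Proposition 8(b). Since $\Delta/\delta=16^{1/r}$, the assertion holds with $b(\varepsilon)=-\Delta$. □

## 5 Discussion of the assumptions

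Assumptions 1 and 2 follow from those of [10]. It remains to discuss the size of $\kappa$. We write $\kappa_b$ for the condition number of the problem with constraints $g_i(x)\le b$, $i\in I$. The Mangasarian-Fromovitz constraint qualification (MFCQ) is understood to include the box constraints. Part (a) below is a form of the classical Lipschitz stability of optimal values [7], and we include the short argument.

**Proposition 11** *(a) If the data are continuously differentiable and MFCQ holds at every global minimal point, then $\kappa$ is bounded on $(0,1]$.*

*(b) For arbitrary continuous data, $\kappa_b$ is bounded on $(0,1]$ for almost every $b\ge\min_Bg$.*

*(c) Let $\omega:=\max_Bf-\min_Bf$, $\varepsilon>0$ and $R\ge1$. Then $\kappa_b(\varepsilon)\le R$ for all $b\ge\min_Bg$ outside a set of measure at most $(\varepsilon+16\omega)/R$.*

*Proof* For (a) and (b) it suffices to show $v(b-\delta)-v(b+\delta)=O(\delta)$ as $\delta\downarrow0$, with $b=0$ in (a).

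(a) At a global minimal point, scale an MFCQ direction $d$ so that $Dg_i\,d\le-2$ for all active $i$. Then there are an open neighborhood $U$ and constants $L,s_0>0$ such that, for $x\in U\cap B$ and $0\le s\le s_0$,

$$x+sd\in B,\qquad f(x+sd)\le f(x)+Ls,\qquad g(x+sd)\le\max\{g(x),0\}-s.$$

Finitely many such neighborhoods cover the set of global minimal points. By compactness, for small $\delta$ they also contain a point that attains $v(\delta)$. A step $s=2\delta$ from this point shows $v(-\delta)\le v(\delta)+2L\delta$, where $L$ is the largest of the finitely many constants.

(b) The monotone function $v$ is differentiable at almost every $b>\min_Bg$.

(c) Put $\delta=\varepsilon/R$. The integral of $v(b-\delta)-v(b+\delta)$ over $b\ge\min_Bg+\delta$ telescopes and is at most $2\delta\omega$. Hence the integrand exceeds $\varepsilon/8$ on a set of measure at most $16\omega/R$. The remaining values of $b$ form an interval of length $\delta$. □

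Thus, for relaxations of type F and almost every feasible right-hand side, Algorithm 1 stays within a constant factor of the smallest tree as $\varepsilon\to0$. No constraint qualification is involved.

## 6 Lower bounds and an illustrative example

### 6.1 Sharpness of the factor $\kappa^{n/p}$

We consider arbitrary methods that access the problem through *queries*. A query returns either the values and all derivatives of $f$ and $g$ at one point, or the value and a solution of one problem (2) or (4). For the uniform gauge we even let a query return the two functions $\widehat f_X$ and $\widehat g_X$. Algorithm 1 makes at most six queries per iteration. The following proof adapts the classical argument of hiding a bump [13].

**Theorem 12** *Fix $n$ and a gauge. There is $\theta>0$ such that for all $0<\delta\le\varepsilon\le\theta$ a finite family of problems with one constraint and smooth data has the following properties.*

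*(a) Each member satisfies the linear independence constraint qualification (LICQ) on $M(B)$, has $\kappa(\varepsilon)=\varepsilon/\delta$, and has a relaxation of types F and G with $c=1$ and $C=2$.*

*(b) Suppose that a possibly randomized method makes at most $k$ queries and returns a feasible point with probability at least $1/2$ on each member. Then, for each member,*

$$k\ge\theta\,\kappa(\varepsilon)^{n/p}\big(N(\varepsilon)+1\big).$$

*Proof* Choose a smooth function $\beta:\mathbb R^n\to[0,1]$ with compact support in $(0,1)^n$, maximal value $1$, and regular value $1/2$. Let $H\ge1$ bound the spectral norm of its Hessian. For $\delta\le1/(2H)$, let $h$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $h^p\ge2H\delta$. For each of the $h^{-n}$ dyadic cells $Q=z+[0,h]^n$ of $B$ we define a problem by

$$f\equiv0,\qquad g_Q(x)=\delta-2\delta\beta\big((x-z)/h\big).$$

Its feasible set lies in the interior of $Q$, and LICQ holds there. We have $v(b)=0$ for $b\ge-\delta$ and $v(b)=+\infty$ otherwise, so $\kappa(\varepsilon)=\varepsilon/\delta$.

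We put $\widehat f_X=-q_X$. For the $\alpha$BB gauge we put $\widehat g_X=g_Q-q_X$, which is strictly convex by the choice of $h$. For the uniform gauge we put

$$\widehat g_X=\begin{cases}g_Q-2w(X)^p&\text{if }w(X)\le h,\\ \delta-2w(X)^p&\text{otherwise.}\end{cases}$$

In view of $|g_Q|\le\delta$ and $(2h)^p-h^p\ge h^p\ge2\delta$, these functions are monotone under inclusion and their errors lie between $q_X$ and $2q_X$. This proves (a).

Next we assign one cell to each query, such that the answer equals that for the reference function $g\equiv\delta$ unless this cell is $Q$. For a point query we take a cell containing the point. For the uniform gauge we take the cell containing $X$ if $w(X)\le h$, and any cell otherwise.

For the $\alpha$BB gauge we take a cell containing the midpoint of $X$. If this cell is not $Q$, then $g_Q\equiv\delta$ near the midpoint. The strictly convex functions $\widehat f_X$ and $\widehat g_X$ are then both minimized there. Hence each of the problems (2) and (4) is infeasible or solved only by the midpoint, exactly as for the reference function.

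Now fix the random choices of the method and run it with the reference answers. Its $k$ queries and its output involve at most $k+1$ cells. For every other $Q$ the run is the same and the output is infeasible. Averaging over $Q$ and the random choices gives $(k+1)h^n\ge1/2$. Since $h^p<2^{p+1}H\delta$, we obtain $k=\Omega(\delta^{-n/p})$ for small $\delta$.

Finally, every box with $n\,w(X)^p\le\varepsilon$ satisfies $\ell(X)\ge-\varepsilon$. Thus (1) gives $N(\varepsilon)+1=O(\varepsilon^{-n/p})$. All constants depend only on $n$ and the gauge, and (b) follows. □

**Remark 2** The lower estimate on $e^f_X$ cannot be dropped from Theorem 9. Take the uniform gauge and $\delta=\varepsilon$ above, but put $\widehat f_X=f$. Then $\kappa(\varepsilon)=1$ and $N(\varepsilon)=0$, while $\Omega(\varepsilon^{-n/p})$ queries remain necessary.

### 6.2 Comparison with the method of Kirst and Füllner

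Algorithm 1 of [10] keeps a single list and a restriction $\delta_k$ with initial value $\delta_0>0$. Odd iterations select a box with smallest $\ell_M$. Even iterations do the same among the boxes with $\max_i\ell_{g_i}\le-\delta_k$. The selected box is halved along a longest edge, and one point of each child is tested. The restriction is multiplied by $\gamma\in(0,1)$ if no box qualifies or a tested point is feasible, and it is unchanged otherwise. Many feasible points of moderate quality can therefore make the restriction too small to have any effect.

Let $n\ge3$ and define

$$m_1=8,\qquad m_{s+1}=\big\lfloor2^{(n-2)m_s}/m_s\big\rfloor,\qquad a=1-\sum_{s\ge1}2^{-m_s}.$$

We consider the linear program

$$\min\ x_1+2x_2\quad\text{s.t.}\quad a-x_1\le0,\quad x\in[0,1]^n.\tag{6}$$

We use the interval bounds $\ell_g(X)=a-\overline x_1$ and $\ell_M(X)=\underline x_1+2\underline x_2$, with $\ell_M(X)=+\infty$ if $\overline x_1<a$. These bounds are monotone and convergent, and LICQ holds, so all assumptions of [10] are met.

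**Proposition 13** *Let both methods use these bounds and test midpoints. On problem (6), Algorithm 1 above needs $O(\varepsilon^{2-n})$ iterations. For all $\delta_0$ and $\gamma$ and any tie-breaking, the method of [10] needs*

$$\exp\big(\Omega(\varepsilon^{2-n}/\log(1/\varepsilon))\big)$$

*iterations along the sequence $\varepsilon=2^{-m_s-1}$, $s\to\infty$.*

The proof is given in Appendix A.

## 7 Conclusions

Choosing the restriction box by box turns the termination guarantee of [10] into an iteration bound. For relaxations of type F, exact feasibility costs at most a factor $O(\kappa^{n/p})$ over a method that knows the optimal value, and this factor is sharp in the oracle model of Sect. 6.1.

Some limitations remain. The constant in Theorem 9 grows at least exponentially with $n$, and we have not tried to optimize it. The smallest tree uses the same relaxation and the same bisection rule, so the comparison does not extend to methods with bounds tightening or other branching rules. Equality constraints are not covered, and we have not carried out computational tests.

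## Appendix A Proof of Proposition 13

We have $v^*=a$, and the set of global minimal points is $E=\{x\in B\mid x_1=a,\ x_2=0\}$.

*Upper bound.* Near zero we have $v(b)=a-b$, so the second bound of Theorem 5 applies with $\delta=\varepsilon/16$. The errors satisfy $e^f_X\le3w(X)$ and $e^g_X\le w(X)$. Every $X\in\mathcal U(\varepsilon,\delta)$ therefore has $w(X)>\varepsilon/24$. It also has $\overline x_1\ge a$ and $\underline x_1+2\underline x_2\le a+\varepsilon/2$, so it lies within distance $O(w(X))$ of $E$. There are $O(w^{2-n})$ such boxes of width $w$, and summation gives $O(\varepsilon^{2-n})$.

*Lower bound.* Put

$$m=m_s,\qquad m'=m_{s+1},\qquad\varepsilon=2^{-m-1},\qquad z=1-\sum_{j\le s}2^{-m_j}.$$

Then $m'\ge m+4$, the number $z$ is an odd multiple of $2^{-m}$, and $2^{-m'}<z-a<2^{1-m'}$. Since $m'=o(2^{(n-2)m})$, for large $s$ we have

$$\delta_0\,\gamma^{2^{(n-2)(m-1)}}\le2^{-m'}.\tag{7}$$

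Let $J_i$ be the dyadic interval of length $2^{-i}$ that contains $a$. Then

$$J_{m-1}=[z-2^{-m},\,z+2^{-m}],\qquad J_i=[z-2^{-i},\,z]\quad(m\le i\le m'-1).$$

We call a box *critical of level $i$* if its first edge is $J_i$ and $\underline x_2=0$. The critical boxes are those that meet $E$, and they satisfy $\ell_M<a$. They are never fathomed, so the critical boxes in the list cover $E$, and the overall lower bound stays below $a$.

Every other box has $\ell_M>a$. This is clear if its first edge does not contain $a$. Otherwise $\underline x_2$ is at least the length of the second edge, hence at least half the length of the first, and $\ell_M\ge\overline x_1>a$.

Let $k^*$ be the first iteration in which a critical box of level $m'-2$ is selected, with $k^*=\infty$ if there is none. We claim that every feasible midpoint $y$ found before iteration $k^*$ has $f(y)\ge a+\varepsilon$. Let $y$ be the midpoint of a child of the selected box $X$, and put $w=w(X)$. Then $y_2\ge w/4$ and $y_1\ge\max\{a,\overline x_1-3w/4\}$, so that

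$$f(y)\ge\max\{a+w/2,\ \overline x_1-w/4\}.\tag{8}$$

*Case 1:* $X$ is critical of level at most $m-1$. Then $w\ge2^{1-m}$, and (8) proves the claim.

*Case 2:* $X$ is critical of level $i$ with $m\le i\le m'-3$. Then $y_1\le z-2^{-i-2}\le z-2^{1-m'}<a$, so $y$ cannot be feasible.

*Case 3:* $X$ is not critical. Then the iteration is even, and all critical boxes in the list have $\overline x_1-a<\delta_k$.

Suppose that none of them has level at most $m-1$. Then $E$ is covered by boxes of level $m-1$ that have already been halved along their first edge. Their edges are no longer than $2^{1-m}$, so there were at least $2^{(n-2)(m-1)}$ such divisions. Each produced a feasible midpoint with first coordinate $z+2^{-m-1}$. By (7) we get $\delta_k\le2^{-m'}<z-a$. But the critical boxes in the list have $\overline x_1=z$, a contradiction.

Hence the list contains a critical box of level at most $m-1$, which implies $\delta_k>2^{-m}$. The selected box thus has $\overline x_1>a+2^{-m}$. If $w\ge2^{-m}$, the first term in (8) proves the claim, and otherwise the second one does.

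By the claim, the method does not terminate before iteration $k^*$. In that iteration, a critical box of level below $m'-2$ would have a smaller $\ell_M$ and no larger $\ell_g$ than the selected box. It would be preferred by both selection rules. So all critical boxes in the list have level $m'-2$, and their edges are no longer than $2^{3-m'}$. They cover $E$, and the list grows by at most one box per iteration. We conclude that

$$k^*\ge2^{(n-2)(m'-3)}.$$

The assertion follows from $m'=\Omega(\varepsilon^{2-n}/\log(1/\varepsilon))$. □
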